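# PAC-Bayesian Domain Adaptation When Only Some Views Shift: Sharp Factors and the Number of Target Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayesian bound for multi-view domain adaptation contains a term $\lambda_\rho$ that cannot be estimated without target labels. We ask what replaces it when only $k$ of the $V$ views shift and the learner does not know which. The benchmark is the best target C-bound that survives the loss of $s$ views, including the shifted ones. For $s\ge 2k$ we give a fully empirical bound that needs no target labels and comes within a factor $1+1/(\lfloor s/k\rfloor-1)$ of this benchmark. That factor is optimal as $V$ grows. With $q$ target labels, for every factor strictly between $1+1/\ell$ and $1+1/(\ell-1)$, the minimax excess loss has order $\min\{1,\ln A_\ell/q\}$ once the packing number $A_\ell=A_\ell(V,k,s)$ exceeds a constant. When $k$ and $s$ are proportional to $V$, this gives an explicit factor at which the number of labels needed jumps from $O(1)$ to $\Theta(V)$. We also find the sharp factors for the zero-one risk.

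## 1 Introduction

One reason to keep views separate in domain adaptation is that some of them may transfer while others mislead. Hennequin, Benabdeslem and Elghazel [13] express this through a hyper-posterior $\rho$ that weights the views. They bound the target Gibbs risk by the source risk, a multi-view domain disagreement, and a deviation $\lambda_\rho$ between joint errors. The last term depends on the target labels, so the bound cannot certify that $\rho$ has avoided the misleading views.

Suppose that at most $k$ views shift, in an arbitrary way. Can a learner weight the views well without knowing which have shifted? If unlabeled data do not suffice, how many target labels are needed? Selecting among all candidate sets of shifted views costs a number of labels proportional to $\ln\binom Vk$. We show that redundancy among the views can reduce this number, sometimes to zero, and we determine by how much.

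**Contribution.** First, we prove a general theorem on aggregating votes trained with some views deleted (Theorem 3). Second, we derive PAC-Bayesian adaptation bounds without $\lambda_\rho$ (Theorem 4). They assume no independence between views, and the number of target labels does not depend on the complexity of the voters. Third, we prove a matching lower bound (Theorem 5), which gives the minimax rate (Theorem 6). Finally, we specialize to many views (Corollary 1) and treat the zero-one risk (Theorem 7). To our knowledge, this question has not been studied before.

## 2 Related Works

This section fixes the notation, recalls the bounds that we use, and describes the closest earlier results.

### 2.1 Notation and Assumptions

Inputs are $x=(x^1,\dots,x^V)$ and labels are $y\in\{-1,+1\}$. The source and target distributions are $Q$ and $P$. The learner receives three independent i.i.d. samples: $\mathbb S\sim Q^m$, $\mathbb T_{\mathcal X}\sim P_{\mathcal X}^n$, and $q\ge0$ labeled examples from $P$. We assume $m,n\ge8$.

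View $v$ has a set $\mathcal H_v$ of voters $\mathcal X^v\to\{-1,+1\}$, with prior $\mathcal P_v$ and posterior $\mathcal Q_v$. The views have hyper-prior $\pi$ and hyper-posterior $\rho$ [11]. We write $\mathcal R_P(G_\rho)$ for the Gibbs risk and $d_P(\rho)$ for the probability that two independently drawn pairs $(v,h)$ disagree.

A *score* is a function $f(x)=t\,\mathbb E_{v\sim\rho}\mathbb E_{h\sim\mathcal Q_v}h(x^v)$ with $t\ge0$. For $t>0$, its sign is the multi-view majority vote. Its quadratic loss is
$$L_P(f)=\mathbb E_P\,(y-f(x))^2=1-2t\big(1-2\mathcal R_P(G_\rho)\big)+t^2\big(1-2d_P(\rho)\big).\tag{1}$$
When the Gibbs risk is below $1/2$, the minimum of (1) over $t$ is the multi-view C-bound [11, 14]. Let $[f]$ denote $f$ clipped to $[-1,1]$. Then
$$\mathcal R_P(\operatorname{sign}f)\le L_P([f])\le L_P(f).$$

Fix $\tau,K>0$. Let $\mathcal F$ be the set of scores with $t\le\tau$ and
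$$\mathbb E_{v\sim\rho}D_{\rm KL}(\mathcal Q_v\Vert\mathcal P_v)+D_{\rm KL}(\rho\Vert\pi)\le K .$$
The left side is the divergence between the posterior and prior laws of $(v,h)$, so $\mathcal F$ is convex. For a set $D$ of views, $\mathcal F_D$ consists of $0$ and the scores in $\mathcal F$ with $\rho(D)=0$.

### 2.2 Simple PAC-Bayesian Bounds

We need one classical inequality.

**Theorem 1 (McAllester [16], with the constant of Maurer [17]).** *Fix a prior, a $\{0,1\}$-valued loss and $\delta\in(0,1]$. With probability at least $1-\delta$ over $N\ge8$ i.i.d. examples, the true and empirical Gibbs risks of every posterior differ by at most $\sqrt{(D_{\rm KL}+\ln(2\sqrt N/\delta))/(2N)}$, where $D_{\rm KL}$ is its divergence from the prior.*

### 2.3 Analysis of Domain Adaptation Bounds

The multi-view domain disagreement is $dis^{\rm MV}_\rho(Q_{\mathcal X},P_{\mathcal X})=|d_P(\rho)-d_Q(\rho)|$. It enters the following extension of the bound of Germain et al. [9].

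**Theorem 2 (Hennequin et al. [13]).** *Let $\lambda_\rho$ be the absolute difference between the target and source probabilities that two independently drawn voters both err. Then*
$$\mathcal R_P(G_\rho)\le\mathcal R_Q(G_\rho)+\tfrac12dis^{\rm MV}_\rho(Q_{\mathcal X},P_{\mathcal X})+\lambda_\rho .$$

Unobservable terms also appear in the later PAC-Bayesian bound of [10] and in the recent multiaccuracy bound of Stavropoulos [20]. Some assumption is needed to remove them [4]. Steinhardt and Liang [21] assume three conditionally independent views. Sparse joint shift [6] keeps fixed the law of most features given the label and the other features. The closest work is that of Balsubramani and Freund [3], who combine voters optimally from unlabeled data when all their risk estimates are valid. This corresponds to $k=0$.

### 2.4 Analysis of Redundancy

Tolerating $k$ faulty components through the ability to lose $2k$ is a familiar principle in secure estimation [7]. For Byzantine optimization, Liu, Gupta and Vaidya [15] prove an approximate version that loses a factor $2$ in distance, hence $4$ in squared distance. In our setting the optimal factor at $s=2k$ is $2$, and we treat every $s\ge k$.

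Several of our ingredients have precedents. Henk's extension of Jung's theorem [12] implies that a Euclidean set lies in a ball of radius $r\sqrt{1+1/\ell}$ if any $\ell+1$ of its points lie in a ball of radius $r$. Theorem 3(a) is a variant with unequal radii and a constrained center. Theorem 3(b) is in the spirit of the dimension-free $(p,q)$-theorem stated in [1], but we need the sharp radius and polynomially many centers. Its proof combines branching, as in core-set clustering [2], with a quadratic potential, as in [22]. Producing a list and choosing from it with a few trusted examples is the scheme of Charikar, Steinhardt and Valiant [5].

## 3 Analysis of Multi-view Domain Adaptation under Sparse Shift

We define the model, state the general theorem, and then derive the adaptation bounds and their optimality.

### 3.1 Sparse View Shift

Throughout, $1\le k\le s<V$ and $\ell\ge1$ are integers.

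**Definition 1 (Sparse view shift).** *View $v$ is intact if $\mathcal R_P(h)=\mathcal R_Q(h)$ for every $h\in\mathcal H_v$. We assume that all views outside an unknown set $B$ of size $k$ are intact. The benchmark is*
$$\mathrm{OPT}=\max_{D\supseteq B,\ |D|=s}\ \inf_{f\in\mathcal F_D}L_P(f).$$

A view is intact in particular when the law of $(x^v,y)$ is unchanged. The dependence between views may change arbitrarily. The benchmark is the loss of an oracle with unlimited target labels that loses the views in $B$ and any $s-k$ others. For $s=k$, it loses only $B$.

**Definition 2 (Packing number).** *$A_\ell$ is the greatest length of a sequence of $k$-sets of views, with repetitions allowed, such that no $s$-set contains more than $\ell$ of its terms.*

After taking complements, this is the packing number of index $\ell$ from design theory. It is nondecreasing in $\ell$ and satisfies $\ell\le A_\ell\le\ell\binom Vk$.

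### 3.2 General Aggregation Theorem

Let $(f_D)_{|D|=s}$ be vectors in a real Hilbert space, with convex hull $\mathcal G$. For a vector $u$, define
$$\omega(u)=\min_{|B'|=k}\ \max_{D\supseteq B',\ |D|=s}\|u-f_D\|^2 .$$
In the application, $f_D$ is a vote trained without the views in $D$, and $u$ represents the unknown target labels.

**Theorem 3.**

*(a) If $s\ge(\ell+1)k$, there is a $g\in\mathcal G$ such that $\|u-g\|^2\le(1+\frac1\ell)\,\omega(u)$ for all $u$.*

*(b) For any $s$, $r>0$ and $\kappa\in(0,1]$, there is a list of at most $(A_\ell+2)^{2/\kappa^2}$ points of $\mathcal G$ such that, whenever $\omega(u)\le r$, some $g$ in the list satisfies*
$$\|u-g\|^2\le(1+\tfrac1\ell)\,\omega(u)+8\kappa r .$$

*Proof.* See Appendix B. ∎

### 3.3 The PAC-Bayesian DA-Bounds

Let $\hat L(f)$ be (1) evaluated with the empirical *source* Gibbs risk and the empirical *target* disagreement. Thus
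$$\hat L(f)=L_{\mathbb S}(f)+2t^2\big(d_{\mathbb S}(\rho)-d_{\mathbb T}(\rho)\big)\le L_{\mathbb S}(f)+2t^2\,dis^{\rm MV}_\rho(\mathbb S_{\mathcal X},\mathbb T_{\mathcal X}).$$
For $\delta\in(0,1]$, put
$$\varepsilon_N=\sqrt{\frac{2K+\ln(6\sqrt N/\delta)}{2N}},\qquad \eta=4\tau\varepsilon_m+(4\tau+2\tau^2)\varepsilon_n .$$
For every $s$-set $D$, let $f_D$ minimize $\hat L$ over $\mathcal F_D$ to within $\eta$. The quantity $\hat C=\max_D\hat L(f_D)$ is computed without target labels.

**Theorem 4.** *Under Definition 1, there are learners that output a score $\hat g\in\mathcal F$ and satisfy the following with probability at least $1-\delta$ over $(\mathbb S,\mathbb T_{\mathcal X})$.*

*(a) If $s\ge(\ell+1)k$, then with no target labels,*
$$\mathcal R_P(\operatorname{sign}\hat g)\le L_P(\hat g)\le\Big(1+\frac1\ell\Big)\min\{\hat C,\mathrm{OPT}\}+7\eta .$$

*(b) For any $s$, any $q\ge1$ and any given $\kappa\in(0,1/27]$, in expectation over the $q$ labeled target examples,*
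$$\mathbb E\,\mathcal R_P(\operatorname{sign}\hat g)\le\mathbb E\,L_P([\hat g])\le\Big(1+\frac1\ell+27\kappa\Big)\min\{\hat C,\mathrm{OPT}\}+11\eta+\frac{12\ln(A_\ell+2)}{\kappa^3q}.$$

*If $Q$ and $P_{\mathcal X}$ are known, both statements hold with $\eta>0$ arbitrarily small.*

*Proof.* We apply Theorem 3 to the predictions on the unlabeled sample. See Appendix C. ∎

The parameters $K$ and $\tau$ enter the error terms only through $\eta$. The complexity of the voters is therefore paid for with source labels and unlabeled target inputs.

### 3.4 The Optimal Number of Target Labels

An *instance* specifies the voters, the priors, $\tau$, $K$, $Q$, $P$ and $B$. In the rest of Section 3, the learner knows everything except $B$ and the conditional law of the target label. It may be randomized and may output any function.

**Theorem 5.** *For every $\theta\in(0,1]$ there are $A_\ell$ instances, differing only in $B$ and in the target labels, such that $\mathrm{OPT}\le\theta(1-1/\ell)$ in each, while every learner with $q\ge0$ target labels has, on average over these instances,*
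$$\mathbb E\,\inf_{t\in\mathbb R}L_P(t\hat g)\ \ge\ \theta\Big(1-\frac{(1+\theta)^q}{A_\ell}\Big).$$
*In each instance, $(x^v,y)$ has the same law under $P$ and $Q$ for all $v\notin B$.*

*Proof.* See Appendix D. ∎

Take $q=0$ and let $p=\lfloor s/k\rfloor$. Disjoint sets show that $A_p\ge\lfloor V/k\rfloor$. For $p\ge2$, no unsupervised learner can therefore guarantee a factor below $\frac p{p-1}\big(1-1/\lfloor V/k\rfloor\big)$, while Theorem 4(a) attains $\frac p{p-1}$. If $s<2k$, then $A_1\ge2$ and no finite factor is possible without labels.

For $q\ge1$ and $c\ge1$, define the minimax excess loss
$$\mathcal E_q(c)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \big(\mathbb E\,L_P(\hat g)-c\cdot\mathrm{OPT}\big).$$

**Theorem 6.** *With the convention $1/0=\infty$:*

*(a) If $c>1+\frac1\ell$ and $\kappa=\min\{1,c-1-\frac1\ell\}/27$, then $\mathcal E_q(c)\le\min\{1,12\kappa^{-3}\ln(A_\ell+2)/q\}$.*

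*(b) If $c<1+\frac1{\ell-1}$, $\Delta=1-c(1-\frac1\ell)$ and $A_\ell\ge4/\Delta^2$, then $\mathcal E_q(c)\ge\frac\Delta2\min\{1,\ln A_\ell/(2q)\}$.*

*Hence, for $1+\frac1\ell<c<1+\frac1{\ell-1}$ and $A_\ell\ge4/\Delta^2$, with constants depending only on $c$,*
$$\mathcal E_q(c)\ \asymp\ \min\Big\{1,\frac{\ln A_\ell}{q}\Big\}.$$

*Proof.* For (a), use the clipped score of Theorem 4(b), or output $0$. For (b), apply Theorem 5 with $\theta=\min\{1,\ln A_\ell/(2q)\}$. Then $(1+\theta)^q\le\sqrt{A_\ell}$, so the excess is at least $\theta(\Delta-A_\ell^{-1/2})\ge\theta\Delta/2$. ∎

### 3.5 Specialization to Many Views and to the Zero-One Risk

**Corollary 1.** *Fix $c>1$ and let $V\to\infty$.*

*(a) Fix $k$ and $s$, and let $p=\lfloor s/k\rfloor$. If $c\ge\frac p{p-1}$, no target labels are needed. If $c<\frac p{p-1}$, then $\mathcal E_q(c)\asymp\min\{1,\ln V/q\}$.*

*(b) Let $V-k=\beta V$ and $V-s=\alpha V$, where $\alpha,\beta\in(0,1)$ are fixed and $\beta^{p+1}<\alpha<\beta^p$ for an integer $p\ge1$. If $c>\frac p{p-1}$, then $\mathcal E_q(c)\le O(1/q)$ uniformly in $V$. If $c<\frac p{p-1}$, then $\mathcal E_q(c)\asymp\min\{1,V/q\}$.*

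*Proof.* See Appendix E. ∎

For example, suppose that half of the views shift and that the oracle keeps a tenth of all views. Without target labels, no factor is attainable. Every factor above $3/2$ is attainable with a number of labels independent of $V$. Every factor below $3/2$ requires $\Omega(V)$ labels.

The same packing numbers govern the zero-one risk. Define
$$H_P(f)=\tfrac12\,\mathbb E_P\big[\max\{1,|f(x)|\}-yf(x)\big].$$
This is the risk certificate of Balsubramani and Freund [3]. It bounds the risk $\frac12\mathbb E_P(1-y[f](x))$ of the randomized classifier whose mean prediction is $[f]$. Define $\mathrm{OPT}^{01}$ as in Definition 1, with $H_P$ in place of $L_P$. For independent uniform signs $\xi_i$, let
$$b_\ell=\frac1\ell\,\mathbb E|\xi_1+\dots+\xi_\ell|,\qquad J_\ell=\frac1{1-b_{\ell+1}}.$$
The sequence $J_0,J_1,J_2,\dots$ is $\infty,2,2,\frac85,\frac85,\frac{16}{11},\dots$

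**Theorem 7.**

*(a) For $\epsilon\in(0,1)$, $O(\ell\epsilon^{-4}\ln(A_\ell+3))$ target labels suffice to find a randomized classifier with expected risk at most $J_\ell\,\mathrm{OPT}^{01}+\epsilon$. No labels are needed if $s\ge(\ell+1)k$.*

*(b) There are $A_\ell$ instances with $\mathrm{OPT}^{01}\le1/(2J_{\ell-1})$ on which every learner with $q$ target labels has average expected risk at least $\frac12\big(1-\sqrt{2^q/A_\ell}\big)$.*

*Proof.* See Appendix F. ∎

Thus a factor in $[J_\ell,J_{\ell-1})$, with a fixed small additive error, costs $\Theta(\ln A_\ell)$ target labels when $A_\ell$ is large.

## 4 Discussions and Conclusion

Under a sparse view shift, the term $\lambda_\rho$ of Theorem 2 gives way to an explicit factor in front of an observable quantity. The number of target labels needed for a given factor is the logarithm of a packing number, up to constants. The relevant packing number changes at the factors $2,\frac32,\frac43,\dots$ for the C-bound, and at $2,\frac85,\frac{16}{11},\dots$ for the zero-one risk.

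The results have four limitations.

- Our learners enumerate sets of views, and we make no claim of computational efficiency.
- The lower bounds use a scale $\tau$ that grows with $A_\ell$. Votes with a large margin may need fewer labels.
- At the endpoints $c=1+1/\ell$, and in Theorem 7, our upper bounds scale as $\epsilon^{-4}$ for additive error $\epsilon$. We do not know the optimal power.
- One may assume more strongly that $P_{\mathcal X}=Q_{\mathcal X}$ and that the joint law of the label and all views outside $B$ is unchanged. Theorem 5 then still holds with $\mathrm{OPT}\le\theta(1-1/(\ell+1))$, as shown in Appendix D. The obstruction thus persists at zero domain disagreement, but our upper and lower bounds differ there by one step in $\ell$.

## A Mathematical Tools

**Lemma 1 (Minimax theorem [8, 19]).** *Consider a family of continuous convex functions on a compact convex set. If every finite convex combination of them is nonpositive at some point, then there is a point at which all of them are nonpositive.*

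In the setting of Section 3.2, let $\Pi$ be the metric projection onto $\mathcal G$. For each $u$, fix a set $B(u)$ attaining the minimum in $\omega(u)$. Call vectors *compatible* if their sets $B(\cdot)$ lie in one $s$-set. By Definition 2, every sequence of more than $A_\ell$ vectors has $\ell+1$ compatible terms.

**Lemma 2.** *If $u_0,\dots,u_\ell$ are compatible and have mean $\bar u$, then for every $z$,*
$$\frac1{\ell+1}\sum_{i=0}^\ell\big(\|u_i-\Pi z\|^2-\omega(u_i)\big)\le\|\bar u-z\|^2 .$$

*Proof.* Let $D$ be an $s$-set containing every $B(u_i)$, and put $f=f_D$ and $g=\Pi z$. Then $\omega(u_i)\ge\|u_i-f\|^2$, and $\langle z-g,f-g\rangle\le0$ by the projection property. The left side is therefore at most
$$2\langle\bar u-g,f-g\rangle-\|f-g\|^2\le2\langle\bar u-z,f-g\rangle-\|f-g\|^2\le\|\bar u-z\|^2.\qquad∎$$

## B Detailed Proof of Theorem 3

**(a)** Let $u$ be any finitely supported random vector, and put $z=\mathbb Eu$ and $g=\Pi z$. Since $(\ell+1)k\le s$, any $\ell+1$ vectors are compatible. Apply Lemma 2 to independent copies of $u$ and take expectations:
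$$\mathbb E\|u-g\|^2-\mathbb E\,\omega(u)\le\frac{\mathbb E\|u-z\|^2}{\ell+1}\le\frac{\mathbb E\|u-g\|^2}{\ell+1}.$$
Hence $\mathbb E\big[\|u-g\|^2-(1+\frac1\ell)\omega(u)\big]\le0$. Now apply Lemma 1 on $\mathcal G$ to the functions $g\mapsto\|u-g\|^2-(1+\frac1\ell)\omega(u)$, indexed by $u$.

**(b)** Rescale so that $4r=1$. Write $A=A_\ell$ and $W=\{u:\omega(u)\le1/4\}$. We build a forest whose nodes are vectors.

*Roots.* Two compatible points of $W$ are within $1/2$ of the same $f_D$, and so within $1$ of each other. A subset of $W$ with pairwise distances greater than $1$ thus has at most $A_1\le A$ points. Take a maximal such subset as the set of roots. Every $u\in W$ is within distance $1$ of a root.

*Children.* Fix a node $z$. Say that $z$ *serves* $u$ if
$$\|u-\Pi z\|^2\le(1+\tfrac1\ell)\omega(u)+2\kappa .$$
Call $u\in W$ *active* if it is not served, $\|u-z\|\le1$, and $\|u-z\|^2\le\|u-\Pi z\|^2+\kappa^2$.

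Consider a sequence of active points with $\langle u_i-z,u_j-z\rangle<\kappa$ for all $i\ne j$, with repetitions allowed. Suppose that $\ell+1$ of its terms are compatible. Let $a$ and $w$ be the averages of $\|u_i-\Pi z\|^2$ and $\omega(u_i)$ over these terms. Expanding the right side of Lemma 2 gives
$$a-w\le\frac{a+\kappa^2}{\ell+1}+\frac{\ell\kappa}{\ell+1}.$$
So $a\le(1+\frac1\ell)w+2\kappa$, which is impossible because none of the terms is served.

Every such sequence therefore has at most $A$ terms. Choose one that cannot be extended. The children of $z$ are $\Pi z$ and the points $z+\kappa(u_j-z)$.

*Progress.* Suppose that $u\in W$ satisfies $\|u-z\|\le1$ and is not served by $z$. If $u$ is not active, then $\|u-\Pi z\|^2<\|u-z\|^2-\kappa^2$. If $u$ is active, then $\langle u-z,u_j-z\rangle\ge\kappa$ for some $j$, since $u$ cannot be appended to the sequence. In that case
$$\|u-z-\kappa(u_j-z)\|^2\le\|u-z\|^2-2\kappa^2+\kappa^2 .$$
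In both cases, some child reduces the squared distance to $u$ by at least $\kappa^2$.

Starting from a root within distance $1$, we thus reach a node serving $u$ at depth at most $1/\kappa^2$. The forest has at most $A(A+2)^{1/\kappa^2}\le(A+2)^{2/\kappa^2}$ nodes up to this depth, and their projections form the list. Undoing the rescaling turns $2\kappa$ into $8\kappa r$. ∎

## C Detailed Proof of Theorem 4

**Reduction to Theorem 3.** Identify each score with its values on $\mathbb T_{\mathcal X}$, and give $\mathbb R^n$ the norm $\|a\|^2=\frac1n\sum_ia_i^2$. Each point of $\mathcal G$ is represented by a convex combination of the scores $f_D$, which belongs to $\mathcal F$. Let $u$ be the vector of unobserved labels of $\mathbb T_{\mathcal X}$. The point and the lists of Theorem 3 depend only on the $f_D$, so the learner can construct them without $u$.

Apply Theorem 1, with $\delta/3$ in place of $\delta$, to the source Gibbs risk, the target Gibbs risk and the target disagreement. The last application uses pairs of voters and the product prior, for which the divergence is at most $2K$. With probability at least $1-\delta$, the three deviations are at most $\varepsilon_m$, $\varepsilon_n$ and $\varepsilon_n$.

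The source and target Gibbs risks coincide when $\rho(B)=0$. By (1), we obtain
$$\big|L_P(f)-\|u-f\|^2\big|\le\eta\quad\text{for }f\in\mathcal F,$$
$$|\hat L(f)-L_P(f)|\le\eta\quad\text{and}\quad\big|\hat L(f)-\|u-f\|^2\big|\le\eta\quad\text{for }f\in\mathcal F_B .$$
For every $s$-set $D\supseteq B$, it follows that $\|u-f_D\|^2\le\hat L(f_D)+\eta$ and $\hat L(f_D)\le\min\{\hat C,\mathrm{OPT}+2\eta\}$. Hence, with $\sigma=0$,
$$L_P(g)\le\|u-g\|^2+\sigma+\eta\quad(g\in\mathcal G),\qquad\omega(u)+\sigma\le\min\{\hat C,\mathrm{OPT}\}+3\eta.\tag{2}$$

If $Q$ and $P_{\mathcal X}$ are known, work instead in $L^2(P_{\mathcal X})$, with $u(x)=\mathbb E_P[y\mid x]$ and $\sigma=1-\|u\|^2\ge0$. Define $\hat L$ from the true source risk and target disagreement. Then $L_P(f)=\|u-f\|^2+\sigma$, and $\hat L=L_P$ on $\mathcal F_B$. So (2) holds for any optimization tolerance $\eta>0$.

**(a)** Take $\hat g$ from Theorem 3(a), and use (2) with $1+1/\ell\le2$.

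**(b)** Put $M=(A_\ell+2)^{2/\kappa^2}$. For $i\ge1$, let $\mathcal L_i$ be the list of Theorem 3(b) for $r_i=2^i/q$. Let $L_q$ be the empirical quadratic loss on the labeled target examples. Choose a pair $(i,\hat g)$ with $\hat g\in\mathcal L_i$ that minimizes
$$L_q([\hat g])+\mathrm{pen}(i),\qquad\mathrm{pen}(i)=\frac{4\ln(2^iM)}{\kappa q}.$$
A minimizer exists because the lists are finite and the penalty tends to infinity.

For $Z\in[0,1]$ we have $e^{-\kappa Z}\le1-(\kappa-\kappa^2/2)Z$. Taking $Z=(y-[g](x))^2/4$ gives, for each fixed $g$,
$$\mathbb E\exp\Big(\frac{\kappa q}4\big[(1-\tfrac\kappa2)L_P([g])-L_q([g])\big]\Big)\le1 .$$
The weights $1/(2^iM)$ sum to at most $1$ over all pairs $(i,g)$. Jensen's inequality therefore yields
$$\mathbb E\sup_{i,\ g\in\mathcal L_i}\big[(1-\tfrac\kappa2)L_P([g])-L_q([g])-\mathrm{pen}(i)\big]\le0 .$$
By the choice of $\hat g$, and since $(1-\kappa/2)^{-1}\le1+\kappa$, every fixed pair satisfies
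$$\mathbb E\,L_P([\hat g])\le(1+\kappa)\big(L_P(g)+\mathrm{pen}(i)\big).\tag{3}$$

Take the least $i\ge1$ with $\omega(u)\le r_i$, so that $r_i\le2\omega(u)+2/q$. Take $g\in\mathcal L_i$ as in Theorem 3(b). The inequalities $i/\kappa\le\kappa i^2/2+1/(2\kappa^3)$ and $i^2/2\le2^i$ give
$$\mathrm{pen}(i)\le4\kappa r_i+\frac{2+8\ln(A_\ell+2)}{\kappa^3q}.$$
Using (2), $24\kappa^4\le1$ and $\ln(A_\ell+2)\ge1$, we find
$$L_P(g)+\mathrm{pen}(i)\le\Big(1+\frac1\ell+24\kappa\Big)(\omega(u)+\sigma)+\eta+\frac{11\ln(A_\ell+2)}{\kappa^3q}.$$
Finally, $(1+\kappa)(1+\frac1\ell+24\kappa)\le1+\frac1\ell+27\kappa\le3$. Substituting in (3) and using (2) proves the claim. ∎

## D Detailed Proof of Theorem 5

**Construction.** Let $N=A_\ell$, and let $B_1,\dots,B_N$ be a sequence as in Definition 2. Draw signs $Y_1,\dots,Y_N$ as follows. With probability $\theta$ they are independent and uniform. Otherwise they all equal one uniform sign. Define
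$$\Sigma=\sum_{i=1}^NY_i,\qquad X^v=\big(\Sigma,\ (Y_i)_{i:\,v\in B_i}\big).$$
Instance $j$ has $B=B_j$, and its target $P_j$ is the law of $(X,Y_j)$. All targets have the same input marginal.

Let $\mathcal H_v$ contain every $\pm1$-valued function of $X^v$. Use uniform priors, $\tau=2N$ and $K=\ln V+\max_v\ln|\mathcal H_v|$. The divergence constraint then holds for every posterior.

**The source.** If $v\notin B_j\cup B_{j'}$, exchanging $Y_j$ and $Y_{j'}$ leaves $X^v$ unchanged. Since the signs are exchangeable, $(X^v,Y_j)$ has the same law $\nu_v$ for all $j$ with $v\notin B_j$. If there is no such $j$, let $\nu_v$ be the law of $(X^v,Y_1)$.

Define $Q$ by drawing a uniform label and then drawing the views independently from the conditional laws of the $\nu_v$ given that label. In instance $j$, each view outside $B_j$ has the same joint law with the label in both domains.

**The benchmark.** Fix $j$ and an $s$-set $D\supseteq B_j$. The set $I=\{i:B_i\subseteq D\}$ contains $j$ and has at most $\ell$ elements. Consider
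$$f=\frac1{|I|}\sum_{i\in I}Y_i=\frac1{|I|}\Big(\Sigma-\sum_{i\notin I}Y_i\Big).$$
There is a view outside $D$, because $s<V$. The function $\Sigma/N$ takes values in $[-1,1]$, so it is a convex combination of voters of that view. For each $i\notin I$, the function $-Y_i$ is a voter of a view in $B_i\setminus D$. The total weight used is at most $2N$. Hence $f\in\mathcal F_D$, and
$$L_{P_j}(f)=\theta(1-1/|I|)\le\theta(1-1/\ell).$$

**The learner.** Couple the instances by using the same $q$ sign vectors for the labeled examples and the same internal randomness, and condition on both. Let $U$ be the number of these vectors drawn from the independent component. As $j$ varies, the observed label sequence takes at most $2^U$ values. The instances thus split into at most $2^U$ classes, on each of which the learner outputs a single function.

Let $\Gamma$ be a class, with output $g$. On a fresh example, the Gram matrix of $(Y_j)_{j\in\Gamma}$ has diagonal entries $1$ and off-diagonal entries $1-\theta$. Its largest eigenvalue is $\theta+(1-\theta)|\Gamma|$, so
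$$\sum_{j\in\Gamma}\big(\mathbb E\,Y_jg(X)\big)^2\le\big(\theta+(1-\theta)|\Gamma|\big)\,\mathbb E\,g(X)^2.\tag{4}$$
Also, $\inf_tL_{P_j}(tg)=1-(\mathbb EY_jg)^2/\mathbb Eg^2$, with $0/0=0$. Summing (4) over the classes shows that the average of this quantity over $j$ is at least $\theta(1-2^U/N)$. Since $\mathbb E2^U=(1+\theta)^q$, the theorem follows. ∎

**The variant in Section 4.** Add a sign $Y_0$ to the exchangeable family and to $\Sigma$, with $B_0=\emptyset$. Take $\tau=2(N+1)$, and let $Q$ be the law of $(X,Y_0)$. Then the source and all targets have the same input marginal. Exchanging $Y_0$ and $Y_j$ fixes all views outside $B_j$ at once, so their joint law with the label is unchanged. The only other difference is that now $|I|\le\ell+1$.

## E Detailed Proof of Corollary 1

In both parts, the rate for $c<\frac p{p-1}$ follows from two applications of Theorem 6. For the upper bound, use part (a) with any fixed $\ell>1/(c-1)$ and $A_\ell\le\ell\binom Vk$. For the lower bound, use part (b) with $\ell=p$ and the estimate of $A_p$ below.

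**(a)** Disjoint sets give $A_p\ge\lfloor V/k\rfloor$. The case $c\ge\frac p{p-1}$ is Theorem 4(a) with $\ell=p-1$.

**(b)** We use the known threshold for constant-weight list-decodable codes (see [18]), and include its short proof.

First, we show that $\ln A_p=\Omega(V)$. Choose $b\in(\beta,1)$ with $b^{p+1}<\alpha$. Draw independent sets, each omitting every view independently with probability $b$. By Hoeffding's inequality, a given set has more than $k$ elements with probability $e^{-\Omega(V)}$. Likewise, the union of $p+1$ given sets has at most $s$ elements with probability $e^{-\Omega(V)}$. A union bound gives $e^{\Omega(V)}$ sets for which none of these events occurs. Enlarging each to size $k$ gives a sequence as in Definition 2.

Second, for $p\ge2$, we show that $A_{p-1}=O(1)$. Take a sequence of length $N=A_{p-1}$ as in Definition 2. Let $a_v$ be the fraction of its terms omitting $v$, so that the $a_v$ have mean $\beta$. Draw $p$ independent uniform indices. The expected fraction of views outside all the chosen sets is $\frac1V\sum_va_v^p\ge\beta^p$. When the indices are distinct, this fraction is below $\alpha$. Thus $\beta^p\le\alpha+\binom p2/N$, which gives
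$$A_{p-1}\le\binom p2\Big/(\beta^p-\alpha).$$
Theorem 6(a) with $\ell=p-1$ now settles the case $c>\frac p{p-1}$. ∎

## F Detailed Proof of Theorem 7

**(a)** Let $\mathcal U$ be the set of $[-1,1]$-valued functions in $L^2(P_{\mathcal X})$. It is convex and weakly compact. Put $R(u,g)=\frac12(1-\langle u,g\rangle)$. For $u^*(x)=\mathbb E_P[y\mid x]$, the risk of the randomized classifier $g\in\mathcal U$ is $R(u^*,g)$.

Fix $\kappa=\epsilon/5$. Let $f_D$ minimize $\frac12\big(\mathbb E_P\max\{1,|f|\}-\mathbb E_Q\,yf\big)$ over $\mathcal F_D$ to within $\kappa$. This objective equals $H_P$ on $\mathcal F_B$. Redefine
$$\omega(u)=\min_{|B'|=k}\ \max_{D\supseteq B',\ |D|=s}R(u,[f_D]),$$
and redefine $B(u)$ and compatibility accordingly. Then $\omega(u^*)\le\mathrm{OPT}^{01}+\kappa$.

Let $\Psi(a_0,\dots,a_\ell)=\mathbb E|\xi_0+\dots+\xi_\ell|/(\ell+1)$, where the $\xi_i$ are independent signs with means $a_i$. The function $\Psi$ is affine in each variable, and $|\partial_i\Psi|\le1/(\ell+1)$. By Jensen's inequality, it is at least the absolute value of the mean of the $a_i$. Hence compatible $u_0,\dots,u_\ell\in\mathcal U$ satisfy
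$$\frac1{\ell+1}\sum_i\omega(u_i)\ge\tfrac12\big(1-\mathbb E_x|\bar u|\big)\ge\tfrac12\big(1-\mathbb E_x\Psi(u_0,\dots,u_\ell)\big).\tag{5}$$
The map $a\mapsto\Psi(a,\dots,a)$ is convex, being a Bernstein polynomial of the convex function $|a|$. It equals $b_{\ell+1}$ at $0$ and $1$ at $\pm1$. Therefore
$$1-|a|\le J_\ell\big(1-\Psi(a,\dots,a)\big).\tag{6}$$

*Without labels.* Suppose $s\ge(\ell+1)k$. Let $u$ be a finitely supported random element of $\mathcal U$, with mean $z$. Applying (5) to independent copies of $u$, and then (6), gives
$$\mathbb E\,R(u,\operatorname{sign}z)=\tfrac12(1-\mathbb E_x|z|)\le J_\ell\,\mathbb E\,\omega(u).$$
By Lemma 1, a single $g\in\mathcal U$ satisfies $R(u,g)\le J_\ell\,\omega(u)$ for all $u\in\mathcal U$. Since $J_\ell\le2$, this proves the claim.

*With labels.* We build a tree in $\mathcal U$ with root $0$. A node $z$ serves $u$ if $R(u,\operatorname{sign}z)\le J_\ell\,\omega(u)+2\kappa$. The *tests* of a finite sequence $(u_j)$ at $z$ are $-\operatorname{sign}z$ and the functions
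$$(\ell+1)\,\partial_i\Psi(u_{j_0},\dots,u_{j_{i-1}},z,\dots,z),\qquad0\le i\le\ell,\quad j_0<\dots<j_{i-1}.$$
All tests belong to $\mathcal U$. Starting from the empty sequence, repeatedly append an unserved $u\in\mathcal U$ with $\langle u-z,\psi\rangle<\kappa$ for every current test $\psi$.

Suppose that $\ell+1$ terms $u_{j_0},\dots,u_{j_\ell}$, listed in order of insertion, are compatible. Replacing $z$ by these terms one argument at a time gives
$$\mathbb E_x\Psi(u_{j_0},\dots,u_{j_\ell})\le\mathbb E_x\Psi(z,\dots,z)+\kappa .$$
Let $w$ be the average of $\omega$ over these terms. By (5) and (6), $\frac12(1-\mathbb E_x|z|)\le J_\ell(w+\kappa/2)$. The test $-\operatorname{sign}z$ then shows that each term satisfies
$$R(u_{j_i},\operatorname{sign}z)\le\tfrac12(1-\mathbb E_x|z|)+\tfrac\kappa2\le J_\ell w+\tfrac32\kappa .$$
So the term with the largest $\omega$ is served, a contradiction.

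The process therefore stops after at most $A_\ell$ steps, with at most $1+(A_\ell+1)^\ell$ tests. The children of $z$ are the functions $[z+\kappa\psi]$, one for each test. Every unserved $u$ has $\langle u-z,\psi\rangle\ge\kappa$ for some test, and the corresponding child reduces the squared distance to $u$ by at least $\kappa^2$.

Since $\|u^*\|\le1$, some node at depth at most $1/\kappa^2$ serves $u^*$. Its classifier has risk at most $J_\ell\,\mathrm{OPT}^{01}+4\kappa$. There are at most $M=(A_\ell+3)^{\ell/\kappa^2}$ nodes up to this depth. By Hoeffding's lemma, empirical risk minimization over their classifiers adds at most $\sqrt{\ln M/(2q)}$ in expectation. This is at most $\kappa$ once $q\ge\ell\kappa^{-4}\ln(A_\ell+3)$.

**(b)** Use the construction of Appendix D with $\theta=1$, modified as follows. Every view now records the whole vector $(Y_i)$. Its voters are the previous ones, together with the monomials $\pm\prod_{i\in T}Y_i$ for $|T|\ge2$. These monomials have risk $1/2$ under every $P_j$. Thus every voter of view $v$ has the same risk under all $P_j$ with $v\notin B_j$. Define $\nu_v$ using any such $j$, or $j=1$ if there is none, and define $Q$ as before. Definition 1 then holds in every instance.

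For an $s$-set $D\supseteq B_j$, let $I$ be as in Appendix D and put $f=\operatorname{sign}\sum_{i\in I}Y_i$, with $\operatorname{sign}0=0$. The Fourier expansion of $f$ has no constant term, and its linear part is $b_{|I|}\sum_{i\in I}Y_i$. That part is a score avoiding $D$, by Appendix D. The remaining terms are multiples of monomial voters, which are available in every view. Hence $f\in\mathcal F_D$ when $\tau$ and $K$ are large enough. The sequence $(b_i)$ is nonincreasing by Jensen's inequality, so
$$H_{P_j}(f)=\tfrac12(1-b_{|I|})\le\tfrac12(1-b_\ell)=\frac1{2J_{\ell-1}}.$$

Finally, a learner splits the instances into at most $2^q$ classes, and its mean predictions satisfy $|g|\le1$. By (4) with $\theta=1$, the average of $(\mathbb EY_jg)^2$ over the instances is at most $2^q/A_\ell$. By the Cauchy–Schwarz inequality, the average risk is at least $\frac12\big(1-\sqrt{2^q/A_\ell}\big)$. ∎
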